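# A Short Proof of the Stochastic Gradient Bound for Ridgeless Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Zhang (2022) bound the distance between mini-batch stochastic gradient descent (SGD) and the ridgeless random features estimator by a multiple of $\gamma/b+\|f^*\|_K/(\gamma t)$. We show that this statement is false as printed. It becomes true, under all the original hypotheses, when $\|f^*\|_K$ is replaced by the squared norm of the ridgeless weights. We give a short proof of the corrected theorem, in which the analysis of SGD is one elementary inequality applied twice. The only substantial outside result used is the Golden–Thompson inequality. For noiseless labels and sufficiently many features, we recover a bound in terms of $\|f^*\|_K^2$.

## 1 Introduction

Random features (Rahimi and Recht, 2007) turn kernel regression into a finite-dimensional least-squares problem, which is often solved by SGD without a penalty. The main theorem of Li, Liu and Zhang (2022), their Theorem 1, describes how close SGD comes to the exact ridgeless solution. With step size $\gamma$, batch size $b$ and $t$ iterations, it asserts that with high probability

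$$
\|\widehat f_{M,b,t}-\widehat f_M\|\ \lesssim\ \frac{\gamma}{b}+\frac{\|f^*\|_K}{\gamma t}. \tag{1}
$$

Their proof introduces full gradient descent as an intermediate estimator. It imports the distance from SGD to gradient descent from Lemma 5 of Carratino, Rudi and Rosasco (2018), and treats the remainder by a spectral calculation.

The end of that proof has a gap. The calculation involves the inverse of the random features Gram matrix $\mathbf K_M$. This matrix is replaced by the kernel matrix $\mathbf K$, and $\boldsymbol y^\top\mathbf K^{-1}\boldsymbol y$ is then bounded through $\|f^*\|_K$. The first replacement needs many features, and the second fails for noisy labels. The gap cannot be closed, because (1) is false. We therefore prove the theorem with $\boldsymbol y^\top\mathbf K_M^\dagger\boldsymbol y$ in place of $\|f^*\|_K$. The contributions are as follows.

**1) A short proof of the corrected bound.** Delete each mini-batch in turn and add up the resulting changes in the iterate. This sum itself follows an SGD recursion, so the usual one-step inequality controls both it and the iterates. No intermediate estimator, spectral calculation or bias–variance splitting is needed in the analysis of SGD.

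**2) A wider range of step sizes.** The theorem covers every step size allowed in the original statement. It also covers constant step sizes that do not decrease like $1/\log T$.

**3) The role of the target norm.** We disprove (1) for random Fourier features with bounded labels, and give sufficient conditions for a bound in terms of $\|f^*\|_K^2$.

Theorems 2 and 3 of the same paper concern a different error term and are not treated here.

## 2 Related Work

**SGD with random features.** Carratino et al. (2018) adapt the multi-pass analysis of Lin and Rosasco (2017), which compares SGD with gradient descent. Their general bound (their Theorem 3) assumes a sub-Gaussian moment condition on the labels and has a factor $\log t$ in the term $\gamma/b$. Our bound has no such factor and uses the sub-exponential condition of Li et al. (2022).

**The last iterate of SGD.** Varre et al. (2021) and Attia et al. (2025) obtain fast rates with step sizes of order $1/\log T$. The closest work is that of Dereziński and Dong (2026), who prove the rate $O(1/t)$ for noiseless least squares with a constant step size. The leave-one-out comparison that we use appears in their paper, where the resulting sum is bounded by complex analysis. Schliserman and Koren (2026) delete blocks of updates at many scales. They obtain $O(1/t)$ for noiseless quadratics, and lose a factor $\log^3 t$ for general smooth convex losses with noise.

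The noiseless results could also be combined with a separate analysis of the noise covariance, in the manner of Jain et al. (2017). Our new step is the recursion (7) below. It replaces the complex-analytic or multiscale estimate and handles the noise at the same time.

**Covariances and ridgeless estimators.** Our Lemma 2 is a standard kind of matrix bound. Its proof combines the method of Ahlswede and Winter (2002) with the function $e^x-1-x$ used by Hsu, Kakade and Zhang (2011). Lemma 3 is a version of the usual truncated Chernoff bound. E, Ma and Wu (2019) control minimum-norm weights by comparing $\mathbf K_M$ with $\mathbf K$, as we do in Corollary 2. Our counterexample uses the known sensitivity to noise at $M=n$; see Holzmüller (2020).

## 3 Problem Setup

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\mu$. Write $\boldsymbol y=(y_1,\dots,y_n)^\top$ and $f^*(x)=\mathbb E[y\mid x]$. For a positive semidefinite matrix $A$, let $\langle u,v\rangle_A=u^\top Av$ and $\|v\|_A^2=v^\top Av$.

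### 3.1 Ridgeless Regression with Random Features

Let $K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$, and let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space $\mathcal H_K$. Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data, and set

$$
\phi(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)^\top,\qquad \phi_i=\phi(x_i).
$$

Let $\Phi$ be the matrix with rows $\phi_i^\top$. Put $\mathbf K_M=\Phi\Phi^\top$ and $\mathbf K=[K(x_i,x_j)]_{i,j}$. The ridgeless estimator is

$$
\widehat f_M(x)=\langle\widehat w,\phi(x)\rangle,\qquad \widehat w=(\Phi^\top\Phi)^\dagger\Phi^\top\boldsymbol y,
$$

and its weights satisfy $\|\widehat w\|^2=\boldsymbol y^\top\mathbf K_M^\dagger\boldsymbol y$.

The empirical and population covariances are $H=\Phi^\top\Phi/n$ and $C=\mathbb E_x[\phi(x)\phi(x)^\top]$. Thus the function $\langle v,\phi(\cdot)\rangle$ has $L^2(\mu)$ norm $\|v\|_C$.

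### 3.2 Random Features with Stochastic Gradients

Let $J_1,J_2,\dots$ be independent batches, each a list of $b$ indices drawn uniformly from $[n]$ with replacement. Starting from $w_0=0$, define

$$
w_k=w_{k-1}-\frac{\gamma}{b}\sum_{i\in J_k}\big(\langle w_{k-1},\phi_i\rangle-y_i\big)\phi_i,
\qquad
\widehat f_{M,b,t}(x)=\langle w_t,\phi(x)\rangle .
$$

We write $\mathbb E_J$ for expectation over the batches, with the data and features fixed.

## 4 Main Results

We use the two assumptions of Li et al. (2022).

**Assumption 1 (Bounded features).** The function $\psi$ is continuous, and $|\psi|\le\kappa$ for some $\kappa\ge1$.

**Assumption 2 (Label moments).** For some $B,\sigma>0$ and every integer $p\ge2$, we have $\mathbb E[|y|^p\mid x]\le\frac12p!\,B^{p-2}\sigma^2$.

### 4.1 Stochastic Gradients Error

The error is the squared $L^2(\mu)$ distance, which is the quantity estimated in the original proof. It is averaged over the batches, as in the bounds of Carratino et al. (2018) on which that proof relies.

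**Theorem 1 (Corrected stochastic gradient error).** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, $n\ge32\log^2\frac2\delta$, and*

$$
0<\gamma\le\frac{n}{9T\log\frac n\delta},\qquad
\gamma\le\max\Big\{\frac1{8(1+\log T)},\ \frac1{2\kappa^2}\Big\}.
$$

*For any $M,b\ge1$, with probability at least $1-2\delta$, every $t\in[T]$ satisfies*

$$
\mathbb E_J\|\widehat f_{M,b,t}-\widehat f_M\|_{L^2(\mu)}^2
\le c_\kappa\left((3\sigma+B)^2\,\frac{\gamma}{b}+\frac{\|\widehat w\|^2}{\gamma t}\right). \tag{2}
$$

*The constant $c_\kappa$ depends only on $\kappa$. One may take $c_\kappa=18\kappa^4$ when $2\gamma\kappa^2\le1$, which is automatic if $\kappa\le2$.*

The original hypotheses are obtained by keeping only the first entry of the maximum. For a single run and a fixed $t$, Markov's inequality removes $\mathbb E_J$, at the cost of a factor $1/\delta'$ and a further failure probability $\delta'$.

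The second entry of the maximum allows all three parameter choices considered by Li et al. (2022). Substituting them into (2) gives the following.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, fix $\delta$, and let $n$ be large. Choose one of:*

1. *$b=1$, $\gamma\simeq n^{-1/2}$ and $T=n$;*
2. *$b=T=\lceil\sqrt n\rceil$ and $\gamma=1/(2\kappa^2)$;*
3. *$b=n$, $T=\lceil\sqrt n\rceil$ and $\gamma=1/(2\kappa^2)$.*

*Then, with probability at least $1-2\delta$, the left side of (2) at $t=T$ is $O\big((1+\|\widehat w\|^2)/\sqrt n\big)$.*

**Remark 1 (Sharpness of the second term).** Suppose $\gamma t\ge1$, and take $y\equiv1$ and $\psi\equiv\varepsilon$ with $\varepsilon^2=1/(2\gamma t)$. Then $\|\widehat w\|=\|f^*\|_K=1/\varepsilon$, and the squared error is

$$
(1-\gamma\varepsilon^2)^{2t}\ge\frac14=\frac{\|\widehat w\|^2}{8\gamma t}.
$$

In particular, the norm in (2) must be squared.

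### 4.2 The Role of the Target Norm

The next result rules out (1), whether or not its norms are squared and whether or not the batches are averaged.

**Theorem 2 (Counterexample).** *Let $x$ be uniform on $[0,1]$, and let $y$ be an independent uniform sign, so that $f^*=0$. Use the features $\cos(\omega x+\beta)$, with independent $\omega\sim\mathcal N(0,1)$ and $\beta$ uniform on $[0,2\pi]$. Take $M=T=t=n$, $b=1$ and $\gamma=1/(100\sqrt n)$. Then each of the inequalities*

$$
\|\widehat f_{M,b,t}-\widehat f_M\|_{L^2(\mu)}^2\ge\frac1{100},
\qquad
\mathbb E_J\|\widehat f_{M,b,t}-\widehat f_M\|_{L^2(\mu)}^2\ge\frac1{100}
$$

*holds with probability at least $0.9$.*

Here the assumptions hold with $\kappa=B=\sigma=1$. For fixed $\delta$, the original conditions on $\gamma$ and $n$ hold once $n$ is large. The right side of (1) nevertheless tends to zero, and would do so with any constant in place of $\|f^*\|_K$. The example also contradicts the first case of Corollary 1 in Li et al. (2022).

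A bound in terms of the target norm does hold under two further conditions.

**Corollary 2 (Many features and noiseless labels).** *In the setting of Theorem 1, let $M\ge3$. With probability at least $1-3\delta$, the following holds. If*

$$
M\lambda_{\min}(\mathbf K)\ge8\kappa^2n\log(M/\delta),
$$

*then (2) is valid with $4\boldsymbol y^\top\mathbf K^{-1}\boldsymbol y$ in place of $\|\widehat w\|^2$. If also $f^*\in\mathcal H_K$ and $y_i=f^*(x_i)$ for all $i$, then*

$$
\mathbb E_J\|\widehat f_{M,b,t}-\widehat f_M\|_{L^2(\mu)}^2\lesssim\frac\gamma b+\frac{\|f^*\|_K^2}{\gamma t}.
$$

**Remark 2 (Noiseless labels alone are not enough).** Take $y\equiv1$, $M=1$ and $\psi(x,\omega)=\omega$, with $\omega$ uniform on $\{\varepsilon,1\}$. Then $\|f^*\|_K^2\le2$. With probability $1/2$ the squared error is $(1-\gamma\varepsilon^2)^{2t}$, which tends to $1$ as $\varepsilon\downarrow0$ for any fixed $\gamma$ and $t$.

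## 5 Conclusion

The squared stochastic gradient error of ridgeless random features is at most of order $\gamma/b+\|\widehat w\|^2/(\gamma t)$. In general the ridgeless weights cannot be replaced by the target function in this bound. The proof is short because the iterates and the sum of their leave-one-out differences obey the same one-step inequality.

## A Proofs

### A.1 SGD on a Fixed Sample

Fix the data and the features. Let $r_i=y_i-\langle\widehat w,\phi_i\rangle$ and $L=\frac1n\sum_ir_i^2$. Since $\widehat w$ is a least-squares solution, $\sum_ir_i\phi_i=0$ and $L\le\|\boldsymbol y\|^2/n$. The error $v_k=w_k-\widehat w$ satisfies $v_k=v_{k-1}-\gamma g_k(v_{k-1})$, where

$$
g_k(v)=H_kv-\xi_k,\qquad
H_k=\frac1b\sum_{i\in J_k}\phi_i\phi_i^\top,\qquad
\xi_k=\frac1b\sum_{i\in J_k}r_i\phi_i .
$$

Since $\|\phi_i\|\le\kappa$, we have $H_k^2\preceq\kappa^2H_k$. Also, $\xi_k$ is an average of $b$ independent centered vectors, so $\mathbb E_J\|\xi_k\|^2\le\kappa^2L/b$. Put $\nu=2\gamma\kappa^2L/b$. For every fixed $v$,

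$$
\mathbb E_J\,g_k(v)=Hv,\qquad
\gamma\,\mathbb E_J\|g_k(v)\|^2\le2\gamma\kappa^2\|v\|_H^2+\nu. \tag{3}
$$

**Lemma 1.** *If $2\gamma\kappa^2\le1$, then for every $t\ge0$,*

$$
\mathbb E_J\|v_t\|^2\le\|\widehat w\|^2+\gamma t\nu,
\qquad
\mathbb E_J\|v_t\|_H^2\le\frac{3\|\widehat w\|^2}{\gamma(t+1)}+4\nu. \tag{4}
$$

*Proof.* For fixed vectors $p,q$, expanding the square and using (3) gives

$$
\begin{aligned}
\mathbb E_J\|p-\gamma g_k(p+q)\|^2
&\le\|p\|^2-2\gamma\langle p,p+q\rangle_H+\gamma\|p+q\|_H^2+\gamma\nu\\
&=\|p\|^2+\gamma\big(\|q\|_H^2-\|p\|_H^2+\nu\big).
\end{aligned} \tag{5}
$$

This applies conditionally whenever $p,q$ depend only on $J_1,\dots,J_{k-1}$.

Write $a_k=\mathbb E_J\|v_k\|_H^2$, and take $(p,q)=(v_{k-1},0)$. Summing over $k=1,\dots,t$ proves the first claim. Summing over $k=1,\dots,t+1$ gives

$$
\sum_{k=0}^ta_k\le\frac{\|\widehat w\|^2}{\gamma}+(t+1)\nu. \tag{6}
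$$

For $1\le j\le k$, let $v_k^{(j)}$ be the error after running SGD on $J_1,\dots,J_k$ with $J_j$ omitted. Define

$$
u_k=\sum_{j=1}^k\big(v_k-v_k^{(j)}\big),\qquad u_0=0.
$$

Step $k$ multiplies each existing difference by $I-\gamma H_k$. It also adds the new difference $v_k-v_{k-1}=-\gamma g_k(v_{k-1})$. Hence

$$
u_k=u_{k-1}-\gamma g_k(u_{k-1}+v_{k-1}). \tag{7}
$$

We can therefore apply (5) again, with $(p,q)=(u_{k-1},v_{k-1})$. Summing over $k=1,\dots,t+1$ gives

$$
\sum_{k=0}^t\mathbb E_J\|u_k\|_H^2\le\sum_{k=0}^ta_k+(t+1)\nu. \tag{8}
$$

The batches are i.i.d., so each $v_k^{(j)}$ has the same law as $v_{k-1}$. By convexity,

$$
\|v_k\|_H^2-\|v_k^{(j)}\|_H^2\le2\langle v_k,v_k-v_k^{(j)}\rangle_H .
$$

Summing over $j$ and taking expectations yields

$$
k(a_k-a_{k-1})\le2\,\mathbb E_J\langle v_k,u_k\rangle_H\le a_k+\mathbb E_J\|u_k\|_H^2 .
$$

Over $k=1,\dots,t$, the left side sums to $(t+1)a_t-\sum_{k=0}^ta_k$. By (8) and then (6),

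$$
(t+1)a_t\le3\sum_{k=0}^ta_k+(t+1)\nu\le\frac{3\|\widehat w\|^2}{\gamma}+4(t+1)\nu. \qquad\square
$$

### A.2 Two Concentration Bounds

We use the Golden–Thompson inequality (Golden, 1965; Thompson, 1965): $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for real symmetric matrices $A,A'$.

**Lemma 2.** *Let $z_1,\dots,z_m\in\mathbb R^D$ be i.i.d., with $\|z_i\|^2\le\rho$ and $m\ge3$. Put $S=\mathbb E[z_1z_1^\top]$ and $\widehat S=\frac1m\sum_iz_iz_i^\top$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
S\preceq2\widehat S+\frac{4\rho\log(m/\delta)}{m}I .
$$

*Proof.* Rescale so that $\rho=1$, and let $Y_i=(S-2z_iz_i^\top)/4$. Then $\|Y_i\|\le1$, $\mathbb EY_i=-S/4$, and

$$
\mathbb EY_i^2=\tfrac1{16}\big(4\,\mathbb E[\|z_i\|^2z_iz_i^\top]-3S^2\big)\preceq S/4 .
$$

Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{Y_i}\preceq I$. Let $Z=\sum_iY_i=\frac m4(S-2\widehat S)$. Removing one summand at a time by Golden–Thompson and independence gives $\mathbb E\operatorname{tr}e^Z\le D$. For $h(x)=e^x-1-x\ge0$, it follows that

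$$
\mathbb E\operatorname{tr}h(Z)\le-\operatorname{tr}\mathbb EZ\le m/4 .
$$

Let $s=\log(m/\delta)\ge1$. If $\lambda_{\max}(Z)>s$, then $\operatorname{tr}h(Z)\ge h(s)\ge e^s/4=m/(4\delta)$. By Markov's inequality, this has probability at most $\delta$. $\square$

**Lemma 3.** *Under Assumption 2, $\|\boldsymbol y\|^2\le(3\sigma+B)^2n$ with probability at least $1-e^{-\sqrt n/2}$.*

*Proof.* Put $\tau=(3\sigma+B)\sqrt n$ and $\zeta_i=\min\{y_i^2/\tau,|y_i|\}$. If $\|\boldsymbol y\|\ge\tau$, then $\zeta_i\ge y_i^2/\|\boldsymbol y\|$ for every $i$, and so $\sum_i\zeta_i\ge\tau$.

Expanding the exponential and using Assumption 2 gives

$$
\mathbb E\big[y^2e^{|y|/(2B)}\big]\le\sigma^2\sum_{j\ge0}\binom{j+2}{2}2^{-j}=8\sigma^2 .
$$

Since $e^x\le1+xe^x$, we have $\mathbb Ee^{\zeta_i/(2B)}\le1+8\sigma^2/(2B\tau)$. Independence and Markov's inequality now give

$$
\mathbb P\Big(\sum_i\zeta_i\ge\tau\Big)\le\exp\Big(\frac{8n\sigma^2/\tau-\tau}{2B}\Big)\le e^{-\sqrt n/2},
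$$

because $8n\sigma^2/\tau\le3\sigma\sqrt n$. $\square$

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** Condition on the features, apply Lemma 2 to $\phi_1,\dots,\phi_n$, and apply Lemma 3. The hypothesis on $n$ ensures that $n\ge3$ and $e^{-\sqrt n/2}\le\delta$. By the first condition on $\gamma$, with probability at least $1-2\delta$,

$$
C\preceq2H+\frac{\kappa^2}{\gamma T}I,
\qquad
\nu\le2\kappa^2(3\sigma+B)^2\frac\gamma b. \tag{9}
$$

If $2\gamma\kappa^2\le1$, then (4) and (9) give, for every $t\in[T]$,

$$
\mathbb E_J\|v_t\|_C^2
\le2\,\mathbb E_J\|v_t\|_H^2+\frac{\kappa^2}{\gamma t}\mathbb E_J\|v_t\|^2
\le9\kappa^2\Big(\frac{\|\widehat w\|^2}{\gamma t}+\nu\Big).
$$

This proves (2) with $c_\kappa=18\kappa^4$.

Otherwise $\frac1{2\kappa^2}<\gamma\le\frac1{8(1+\log T)}$. The horizon is then bounded, $T\le T_\kappa:=e^{\kappa^2/4}$, and a crude estimate suffices. By (3), $0\preceq H\preceq\kappa^2I$ and $\gamma\le1/8$,

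$$
\mathbb E_J\|v_k\|^2\le(1+\kappa^4)\,\mathbb E_J\|v_{k-1}\|^2+\gamma\nu .
$$

Iterating, and using $C\preceq\kappa^2I$ and $\gamma t\le T_\kappa$, we obtain

$$
\mathbb E_J\|v_t\|_C^2\le\kappa^2T_\kappa(1+\kappa^4)^{T_\kappa}\Big(\frac{\|\widehat w\|^2}{\gamma t}+\nu\Big).
$$

Together with (9), this proves (2). $\square$

**Proof of Theorem 2.** We show that the ridgeless estimator is large while the SGD iterate is small.

Almost surely the numbers $\omega_j^2$ are distinct and nonzero. The features are then eigenfunctions of $d^2/dx^2$ with distinct eigenvalues, so they are linearly independent on $[0,1]$. Thus $C$ is invertible, and $\det\Phi$ is an analytic function of $(x_1,\dots,x_n)$ that is not identically zero. Hence $\Phi\widehat w=\boldsymbol y$ almost surely. By Cauchy–Schwarz,

$$
n=\|\boldsymbol y\|^2=\langle\widehat w,\Phi^\top\boldsymbol y\rangle\le\|\widehat w\|_C\,\|\Phi^\top\boldsymbol y\|_{C^{-1}} .
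$$

The labels are independent signs, so $\mathbb E\|\Phi^\top\boldsymbol y\|_{C^{-1}}^2=n\operatorname{tr}(C^{-1}C)=n^2$. Therefore $\mathbb E\|\widehat w\|_C^{-2}\le1$, and $\|\widehat w\|_C\ge1/5$ with probability at least $0.96$.

Now let $\bar g=\Phi^\top\boldsymbol y/n$, so that $\mathbb E\|\bar g\|^2\le1/n$. The recursion $\mathbb E_Jw_k=(I-\gamma H)\mathbb E_Jw_{k-1}+\gamma\bar g$ gives $\|\mathbb E_Jw_k\|\le\gamma k\|\bar g\|$. If step $k$ uses index $i$ and $s=\langle w_{k-1},\phi_i\rangle$, then

$$
\|w_k\|^2-\|w_{k-1}\|^2\le-2\gamma s(s-y_i)+\gamma^2(s-y_i)^2\le2\gamma sy_i+2\gamma^2 .
$$

Since $\mathbb E_J[sy_i]=\langle\mathbb E_Jw_{k-1},\bar g\rangle$, summing over $k$ gives

$$
\mathbb E_J\|w_n\|^2\le\gamma^2n^2\|\bar g\|^2+2\gamma^2n .
$$

Thus $\mathbb E\|w_n\|_C^2\le3\gamma^2n=3\cdot10^{-4}$. By Markov's inequality, each of $\|w_n\|_C$ and $(\mathbb E_J\|w_n\|_C^2)^{1/2}$ is at most $1/10$ with probability at least $0.97$. The triangle inequality proves each of the two claims with probability at least $0.93$. $\square$

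**Proof of Corollary 2.** Condition on the data, and apply Lemma 2 to the $M$ vectors $z_j=(\psi(x_i,\omega_j))_{i=1}^n$. Here $\rho=n\kappa^2$, $S=\mathbf K$ and $\widehat S=\mathbf K_M$. Outside an event of probability $\delta$, the condition on $M$ implies $\mathbf K\preceq2\mathbf K_M+\mathbf K/2$. Hence $0\prec\mathbf K\preceq4\mathbf K_M$, and

$$
\|\widehat w\|^2=\boldsymbol y^\top\mathbf K_M^{-1}\boldsymbol y\le4\,\boldsymbol y^\top\mathbf K^{-1}\boldsymbol y .
$$

If $y_i=f^*(x_i)$ for all $i$, then $\boldsymbol y^\top\mathbf K^{-1}\boldsymbol y$ is the squared norm of the orthogonal projection of $f^*$ onto the span of $K(x_1,\cdot),\dots,K(x_n,\cdot)$ in $\mathcal H_K$. It is therefore at most $\|f^*\|_K^2$. A union bound with Theorem 1 completes the proof. $\square$
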